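# Deletion Avalanches in Mode Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, mode clustering produces many tiny clusters. Chen, Genovese and Wasserman remove them by deleting their points, re-estimating the density and repeating. We ask how much noise this loop can absorb before it consumes a real cluster. For $n$ points from separated Gaussians in $\mathbb R^d$, with $d\le n\le e^{O(\sqrt d)}$, we show that (i) the noise consists of singletons, (ii) the loop has a sharp noise tolerance, an explicit function of $\log n/\sqrt d$, above which it deletes the whole cluster, and (iii) for $n=d^\alpha$ this tolerance is asymptotic to $(\alpha/e)\sqrt{\log d/(2d)}$, and so tends to zero. A deterministic version holds for all nearly equidistant data, where one singleton can be enough. We also show that a leave-one-out rule tolerates any amount of this noise, and succeeds at separations where the loop fails for every bandwidth.

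## 1. Introduction

Mode clustering assigns each observation to the mode of a kernel density estimator that it reaches by gradient ascent (Fukunaga and Hostetler, 1975; Chacón, 2015). When the dimension is large, many observations land in tiny clusters. Chen, Genovese and Wasserman (2016), henceforth CGW, call these *clustering noise*. They remove them with a loop, which they credit to J. E. Chacón: (i) delete the points in tiny clusters, (ii) re-estimate the density from the other points, and (iii) cluster again and repeat.

This loop contains a feedback. A deleted point no longer helps to pull the others toward their center, so deleting noise can create more noise. We ask how much noise the loop can absorb, and find the following.

1. The loop has a discontinuous phase transition. Below a critical noise fraction it stops. Above that fraction it deletes an entire real cluster.
2. The critical fraction can be computed exactly. It tends to zero when $\log n=o(\sqrt d)$, and it rises from zero toward one on the scale $\log n\asymp\sqrt d$.
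3. Increasing the separation between clusters does not help.
4. Withholding each point only from its own ascent avoids the collapse.

For example, let $n$ be polynomial in $d$. Suppose the first pass puts 99% of a Gaussian sample in one cluster and leaves 1% as singletons. The cluster sizes then show the clear gap that CGW use as a diagnostic. For large $d$, the loop nevertheless goes on to delete every observation.

*Related Work.* Arias-Castro, Mason and Pelletier (2016) and Azizyan et al. (2015) give guarantees for a single pass of mode clustering. Chazal et al. (2013) and Wang and Hu (2026) merge spurious clusters by persistence and by significance. We know of no earlier analysis of the deletion loop.

The landscape underlying our results is known in other forms. High-dimensional samples resemble a regular simplex (Hall, Marron and Neeman, 2005). Gaussian kernels on a regular simplex can have a mode near each vertex and another at the center (Edelsbrunner, Fasy and Rote, 2013). Modes attached to single observations are the stored patterns of dense associative memories (Ramsauer et al., 2021; Lucibello and Mézard, 2024), and Biroli and Mézard (2024) study related phases of kernel estimators. We do not claim as new the leading order of the bandwidth at which such modes appear. The loop requires a much finer threshold, valid for subsets chosen by the data.

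The discontinuity is analogous to that of the $k$-core of a random graph (Pittel, Spencer and Wormald, 1996; Riordan, 2008). Our remedy borrows the idea of removing self-influence. El Karoui and Wu (2016) use it for graph Laplacians, and Lederman et al. (2026) show that Hartigan's algorithm avoids a high-dimensional failure of $k$-means.

*Outline.* Section 2 defines the loop. Section 3 gives the deterministic result. Section 4 describes the noise in Gaussian clusters and finds the exact tolerance. Section 5 treats the leave-one-out rule. All proofs are in the appendix.

## 2. Review of Mode Clustering and Denoising

Let $X_1,\dots,X_n\in\mathbb R^d$ and $h>0$. For nonempty $S\subset[n]=\{1,\dots,n\}$, put
$$\hat p_S(x)\propto\sum_{j\in S}e^{-\|x-X_j\|^2/2h^2},$$
and let $q_j(x)$ be the share of the $j$-th term in this sum. Up to a change of time, gradient ascent is the mean shift flow
$$\dot x=h^2\nabla\log\hat p_S(x)=\sum_{j\in S}q_j(x)X_j-x. \tag{1}$$
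Its paths are bounded and $\log\hat p_S$ is analytic, so they converge by Łojasiewicz's theorem. Two points of $S$ are in the same *cluster* if their paths have the same limit.

Fix a size threshold $n_0\ge2$. The *deletion loop* starts from $S_0=[n]$. In round $t+1$ it clusters $S_t$ using $\hat p_{S_t}$, and lets $S_{t+1}$ be the union of the clusters with at least $n_0$ points. It ends when a round deletes nothing or no points remain. The bandwidth is the same in every round, and sizes are counted within $S_t$. The deleted points are finally assigned to the surviving modes, if there are any.

## 3. Nearly Equidistant Data

The collapse needs only concentration of distances.

**Theorem 1 (Deterministic avalanche).** *Let $n$ exceed an absolute constant. Assume that, for some $D>0$ and $0<\delta\le1/(48\log n)$,*
$$\left|\frac{\|X_i-X_j\|^2}{D^2}-1\right|\le\delta\qquad\text{for all }i\ne j. \tag{2}$$
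*Then, for every $h>0$ and $n_0\ge2$:*

1. *(Collapse) Once more than $24\,n\delta\log n$ points have been deleted, the next round deletes all the rest.*
2. *(Output) The loop ends with no points or with a single cluster.*

If the coordinates are independent and identically distributed sub-Gaussian variables, Bernstein's inequality gives (2) with $\delta=O_P(\sqrt{\log n/d})$ when $\log n\le d$. The theorem therefore applies when $\log^3n=o(d)$. When $n^2\log^3n=o(d)$, the bound in part 1 is less than one, and the loop deletes either nothing or everything.

The reason is that a point escapes its own kernel only if the combined pull of the others exceeds a threshold. Under (2), all points feel nearly the same pull. If one of them fails to escape, the others have little to spare.

## 4. Gaussian Clusters

We now let $d\to\infty$, with $n$ depending on $d$, under two assumptions.

- **(G1)** $X_i=\mu_{\ell_i}+\xi_i$, where the $\xi_i$ are independent $N(0,I_d)$. The labels $\ell_i\in\{1,\dots,k\}$ are fixed, and each is used at least $c_0n$ times. Here $k\ge1$ and $c_0>0$ are constants.
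- **(G2)** $d\le n\le e^{A\sqrt d}$ for a constant $A$.

A *component* is the set of points with a given label. Let $\Delta$ be the smallest distance between centers, with $\Delta=\infty$ if $k=1$. Call $h$ *admissible* if
$$h^2\le\frac{\min(2d,\ \Delta^2/100)}{\log n}.$$
The second bound keeps the components apart. The first leaves room for the whole transition, since at $h^2=2d/\log n$ there is no noise. Our statements hold for all admissible $h$ at once, so $h$ may depend on the data.

Define
$$\beta=\frac d{h^2},\qquad s=\frac\beta{\sqrt{2d}},\qquad \sigma_n=\frac{\log n}{\sqrt{2d}},\qquad g_i=\frac{\|\xi_i\|^2-d}{\sqrt{2d}}.$$
Write $\operatorname{logit}a=\log\frac a{1-a}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

### 4.1. The Clustering Noise

Put
$$\tau(b)=\max_{1/2\le a<1}\{ab-\operatorname{logit}a\}.$$
For $b>4$, the maximizer $a^*(b)>1/2$ solves $a(1-a)=1/b$. Hence, as $b\to\infty$,
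$$\tau'(b)=a^*(b)=1-O(1/b),\qquad\tau(b)=b-\log b-1+o(1). \tag{3}$$

**Theorem 2 (Structure of the noise).** *Assume (G1–2). There is a constant $C$ such that, with probability tending to one, the following hold in the first round for every admissible $h$ and every component. Let $N$ be the size of the component.*

1. *(Small bandwidth) If $\beta\ge2\log n$, every point is a singleton.*
2. *(Size gap) If $\beta<2\log n$, there is a central mode within distance $C$ of the component's center. Each point flows to this mode or is a singleton. No cluster meets two components.*
3. *(Threshold) In the second case there is a number $z_1$, continuous in $h$, such that $i$ is a singleton if $g_i>z_1+C/\log d$ and flows to the central mode if $g_i<z_1-C/\log d$. Uniformly in $h$,*
$$(1+o(1))\,z_1=\frac{\log N-\tau(\beta)}s+\frac{3s}2+o_P(1). \tag{4}$$

The singletons are thus the outermost points. Their proportion is $\bar\Phi(z_1)+o_P(1)$, which sweeps from zero to one as $h^2$ decreases through a window near $d/\log n$.

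### 4.2. The Noise Tolerance

For $\sigma>0$, the function
$$F_\sigma(z)=z-\frac1\sigma\log\Phi(z+\sigma)$$
is strictly convex and tends to infinity at both ends. Let $z_*(\sigma)$ be its minimizer and $z_c(\sigma)$ its minimum value. Define
$$\epsilon_c(\sigma)=\bar\Phi(z_c(\sigma)),\qquad\epsilon_*(\sigma)=\bar\Phi(z_*(\sigma)).$$

**Theorem 3 (Sharp noise tolerance).** *Assume (G1–2) and fix $\vartheta\in(0,1)$. There is $c_1>0$ such that, with probability tending to one, the following hold for every admissible $h$, every $2\le n_0\le c_1n$ and every component. Let $\epsilon$ be the fraction of the component deleted in the first round.*

1. *(Survival) If $\epsilon\le(1-\vartheta)\epsilon_c(\sigma_n)$, the loop deletes at most a fraction $\epsilon_*(\sigma_n)$ of the component. The rest forms one cluster.*
2. *(Avalanche) If $\epsilon\ge(1+\vartheta)\epsilon_c(\sigma_n)$, the loop deletes the whole component within $5\log\log n$ rounds.*

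Rounded values of the two functions are as follows.

| $\sigma$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| Tolerance $\epsilon_c$ | 0.02 | 0.08 | 0.23 | 0.63 |
| Bound $\epsilon_*$ on the total loss | 0.06 | 0.20 | 0.49 | 0.90 |

The minimizer satisfies $\varphi(z_*+\sigma)=\sigma\Phi(z_*+\sigma)$. As $\sigma\to0$, Mills' ratio gives $z_*\sim\sqrt{2\log(1/\sigma)}$, $\bar\Phi(z_*)\sim\sigma/z_*$ and $z_c=z_*+(1+o(1))/z_*$. Therefore
$$\epsilon_*(\sigma)\sim e\,\epsilon_c(\sigma)\sim\frac\sigma{\sqrt{2\log(1/\sigma)}}. \tag{5}$$
In particular, if $n=d^\alpha$ with $\alpha\ge1$, then
$$\epsilon_c(\sigma_n)\sim\frac\alpha e\sqrt{\frac{\log d}{2d}}.$$
At this vanishing noise level, the surviving fraction jumps from $1-o(1)$ to zero.

The intuition is as follows. Point $j$ pulls on the others with weight $e^{-\sigma g_j}$. Keeping the points with $g_j\le z$ keeps a share $\Phi(z+\sigma)$ of the total weight. The thresholds in successive rounds therefore follow
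$$z_{t+1}=z_1+\sigma^{-1}\log\Phi(z_t+\sigma),$$
which has a fixed point exactly when $z_1\ge z_c$. For small $\sigma$, let $x_t$ be the loss after $t$ rounds in units of $\epsilon_*$. The recursion becomes $x_{t+1}=x_1e^{x_t}$, which stays bounded exactly when $x_1\le1/e$.

**Remark.** The bandwidths at which a component is only partly noise form a narrow window, of relative width $O(\sqrt{\log n/d})$. At other admissible bandwidths, the first round deletes none of the component or all of it. The normal reference rule of CGW gives a bounded $h$ when the coordinates have bounded variance, and then every point is a singleton.

## 5. Denoising without Deletion

Consider instead the following *leave-one-out rule*. Cluster the full data once. For each $i$ in a cluster with fewer than $n_0$ points, ascend $\hat p_{[n]\setminus\{i\}}$ from $X_i$. From the limit, ascend $\hat p_{[n]}$, and assign $i$ to the mode reached.

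**Theorem 4 (Leave-one-out denoising).** *Assume (G1–2). With probability tending to one, the following hold for every $n_0\ge2$.*

1. *(Recovery) For every admissible $h$ with $h^2\ge\sqrt d/(2A)$, the leave-one-out rule returns exactly the $k$ components.*
2. *(Comparison) If $\log^3n=o(d)$ and $\max_{l,l'}\|\mu_l-\mu_{l'}\|^2=o(d/\log n)$, then for every $h>0$ the deletion loop ends with at most one cluster.*

Part 1 covers every noise fraction. It includes bandwidths at which all $n$ points are singletons, so that the correct modes attract no observations at all. For two components and polynomial $n$, the two parts overlap when
$$\sqrt d\,\log d\ll\Delta^2\ll d/\log d.$$
In this range leave-one-out denoising is exact for a suitable bandwidth, while no tuning of the deletion loop finds both components.

## 6. Conclusion

Deleting small clusters and re-estimating the density has a discontinuous phase transition in high dimensions. We located it exactly for Gaussian clusters. At polynomial sample sizes, the loop tolerates only a vanishing fraction of noise, and a gap in the cluster sizes does not show that it is safe to run. The results are asymptotic and use the Gaussian kernel. We have not treated $\log n\gg\sqrt d$.

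## Appendix: Proofs

Start the flow (1) at $X_i$, where $i\in S$. Then $x(t)=\sum_ja_j(t)X_j$, where the probability vector $(a_j)$ solves
$$\dot a_j=q_j(x)-a_j,\qquad a_j(0)=1\{j=i\}. \tag{6}$$
In the limit, $a_j=q_j$. Write $a=a_i$.

Call $i$ *trapped* if $q_i>1/2$ at the limit. Distinct trapped points lie in distinct clusters. We often use the following *barrier argument*: if $a^*\in(1/2,1)$ and $q_i>a$ whenever $a=a^*$, then $a$ never falls below $a^*$, so $i$ is trapped.

### Proof of Theorem 1

In this proof, put $\beta=D^2/2h^2$, $\gamma=\beta\delta$ and $m=|S|-1$. A set with one point is deleted at once, so assume $m\ge1$.

**Step 1: The weights.** We have
$$\|x-X_j\|^2=\sum_la_l\|X_l-X_j\|^2-\sum_la_l\|X_l-x\|^2,$$
and the last sum does not depend on $j$. Hence
$$q_j\propto e^{\beta a_j+\theta_j}, \tag{7}$$
where $\theta_j$ is a linear function of $(a_l)$ with coefficients bounded by $\gamma$. In particular,
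$$\operatorname{logit}q_i\ge\beta a-\beta(1-a)-\log m-2\gamma. \tag{8}$$
If $\beta\ge2\log n$, then (8) gives a barrier at $a=0.9$ for every point, and $S_1$ is empty. So assume $\beta<2\log n$, which gives $\gamma\le1/24$.

Let $m\ge\sqrt n$. We claim that $q_j/q_l<e^{3\gamma}$ at all times, for all $j,l\ne i$. This holds at time zero. Up to the first time it fails, (6) gives $a_j\le e^{3\gamma}a_l$, and so
$$|a_j-(1-a)/m|\le4\gamma/m.$$
Then (7) gives $\log(q_j/q_l)\le2\gamma+8\beta\gamma/m<3\gamma$, so the claim never fails. It follows that
$$|\operatorname{logit}q_i-\operatorname{logit}a-H_m(a)|\le3\gamma, \tag{9}$$
where
$$H_m(a)=\beta a-\frac{\beta(1-a)}m-\log m-\operatorname{logit}a.$$

**Step 2: Untrapped points share one limit.** Keep $m\ge\sqrt n$, and suppose $i$ is not trapped. Then $H_m(0.9)\le3\gamma$, so $\beta\le1.2\log m$. The function $H_m$ is convex on $[m^{-1/2},1/2]$ and is below $-3\gamma$ at both endpoints. By (9), the limiting $a$ is less than $m^{-1/2}$.

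The limiting vector is thus a fixed point of $(a_j)\mapsto(q_j)$ in the convex set $\{\max_ja_j\le m^{-1/2}\}$. On this set $q_j\le2/m$. Differentiating (7) shows that the map has $\ell_1$ Lipschitz constant at most $2(2\beta/m+\gamma)<1$ there, so the fixed point is unique. Hence the untrapped points form one cluster, and the trapped points are singletons.

**Step 3: Collapse.** If no point of $S_0$ is trapped, the first round deletes nothing or everything, and we are done.

Otherwise, (9) at a trapped limit shows that the maximum of $H_{n-1}$ on $[1/2,1)$ is at least $-3\gamma$. Hence $\beta\ge\log(n-1)-3\gamma$. The maximizer $a^*$ then exceeds $1/2$ and solves $a^*(1-a^*)=(n-1)/(n\beta)$, so $\beta(1-a^*)\le2$.

Suppose $S$ omits $r>24n\delta\log n\ge12n\gamma$ points. If $m\ge\sqrt n$, then
$$H_m(a^*)-H_{n-1}(a^*)\ge\int_m^{n-1}\Big(\frac1v-\frac2{v^2}\Big)dv\ge\frac r{2n}>6\gamma.$$
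So (9) gives a barrier at $a^*$. If $m<\sqrt n$, then (8) gives, at $a=a^*$,
$$\operatorname{logit}q_i-\operatorname{logit}a\ge\log\frac{n-1}m-2-5\gamma>0.$$
In both cases every point of $S$ is trapped, and so is a singleton. This proves part 1.

By part 1, a nonempty final set has at least $n/2$ points. It has no singletons, so Step 2 gives part 2. ∎

### Lemmas for the Gaussian Model

Fix a component $I$, of size $N$ and center $\mu$. Move $\mu$ to the origin and measure length in units of $h$. Put $v_j=(X_j-\mu)/h$ and $u_j=\xi_j/h$, so that $v_j=u_j$ for $j\in I$. Note that $\|u_j\|^2=\beta+2sg_j$. For $z\le\infty$, define
$$w_j=e^{-sg_j},\qquad J(z)=\{j\in I:g_j\le z\},$$
$$W(z)=\frac1N\sum_{j\in J(z)}w_j,\qquad R(z)=1-\frac{|J(z)|}N.$$

Except in Lemma 6(a), $h$ is admissible and
$$\tfrac12\log n\le\beta\le2A\sqrt d. \tag{10}$$
This range contains $[\frac12\log n,2\log n]$. On it, $d^{-1/2}\le s\le\sqrt2A$ and $h\to\infty$. Constants may change from line to line, and $d$ is always large.

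**Lemma 5 (Sample bounds).** *With probability tending to one, the following hold.*

- **(E1)** *For all $i\ne j$ and all $l,l'$,*
$$|g_i|\le C\sqrt{\log n},\qquad|\langle\xi_i,\xi_j\rangle|\le C\sqrt{d\log n},$$
$$|\langle\xi_i,\mu_l-\mu_{l'}\rangle|\le C\sqrt{\log n}\,\|\mu_l-\mu_{l'}\|.$$
- **(E2)** *For every unit vector $e$, $\sum_j\langle e,\xi_j\rangle^2\le9n$.*

*Moreover, for all $\beta$ in (10), $i\in I$, $a\in[0,1]$ and $z\le\infty$, the terms $T_j=w_je^{a\langle u_i,u_j\rangle}$ satisfy:*

- **(E3)** $\sum_{j\in I\setminus\{i\}}(T_j^4+T_j^{-1})\le Cn$.
- **(E4)** $\big|N^{-1}\sum_{j\in J(z)\setminus\{i\}}T_j-e^{a^2s^2}W(z)\big|\le Cs\,d^{-1/4}$.

*Proof.* (E1) follows from Gaussian and chi-square tail bounds. (E2) is the standard norm bound for a Gaussian matrix, since $d\le n$.

Under (E1), the summands in (E3–4) and their derivatives in $(a,\beta)$ are at most $n^{o(1)}$. By a union bound over $i$ and a grid of mesh $n^{-10}$, it suffices to treat fixed $(i,a,\beta)$, with failure probability smaller than every power of $1/n$.

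Condition on $u_i$, with $\|u_i\|^2\le2\beta$. Then $\langle u_i,u_j\rangle$ is Gaussian with variance at most $4s^2$. The moment generating function of $g_j$ is bounded on any fixed interval. So the summands in (E3) are independent, with bounded moments of each order. The Marcinkiewicz–Zygmund inequality gives (E3).

For (E4), condition also on all the norms, assumed to satisfy (E1). Then $a\langle u_i,u_j\rangle=t_j\sqrt d\,\omega_j$, where the $\omega_j$ are first coordinates of independent uniform unit vectors, and
$$t_j^2=2a^2s^2(1+O(d^{-1/4})).$$
For bounded $t$,
$$\mathbb Ee^{t\sqrt d\,\omega_j}=\sum_{r\ge0}\frac{t^{2r}}{2^rr!}\prod_{l=0}^{r-1}(1+2l/d)^{-1}=e^{t^2/2}+O(t^4/d).$$
Thus $e^{a\langle u_i,u_j\rangle}$ has mean $e^{a^2s^2}+O(sd^{-1/4})$, and its centered $L^p$ norm is $O_p(s)$, with a constant depending only on $p$ and $A$.

Order the indices by $g_j$. By the Doob and Marcinkiewicz–Zygmund inequalities, the largest centered partial sum of the $T_j$ has $L^p$ norm at most $sn^{1/2+o(1)}$ for every $p$. It is therefore at most $sn^{2/3}$ with the required probability. Finally, omitting $i$ changes $W(z)$ by at most $n^{-1+o(1)}\le sd^{-1/4}$. ∎

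From now on we work on this event. Taking $a=0$ in (E3), for two choices of $i$, gives $\sum_{j\in I}(w_j^4+w_j^{-1})\le Cn$.

**Lemma 6 (Arbitrary subsets).** *The following hold for every $S$ and every round $t$.*

*(a) If $\beta\ge2\log n$, every point of $S$ is trapped.*

*(b) If $\beta<2\log n$, no cluster of $S$ meets two components.*

*(c) If $\beta<2\log n$ and $f_t=|S_t\cap I|/n$, then $f_{t+1}\le C\beta ne^{-\beta}f_t^{3/2}$.*

*Proof.* Let $P(x)=\sum_{j\in S}e^{-\|x-v_j\|^2/2}$.

(a) By (E1), $\|v_i-v_j\|^2\ge1.9\beta$ for all $i\ne j$. On the unit ball about $v_i$, the other terms of $P$ and their gradients total at most $ne^{-0.9\beta}=o(1)$. So the ball is forward invariant, and $q_i>1/2$ on it.

(b) Along a path started at a point of $S$, we have $P\ge1$. The path therefore stays within $\sqrt{2\log n}$ of the data, and hence within $3\sqrt{\log n}$ of the centers. The centers are at least $10\sqrt{\log n}$ apart.

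(c) Take $S=S_t$. For $i\in S\cap I$, put
$$D_i=\sum_{j\in S\cap I\setminus\{i\}}e^{-\|u_i-u_j\|^2/2}.$$
Consider the ball of radius $\beta^{-1/2}$ about $u_i$. Since $\|u_i-u_j\|\le2\sqrt\beta$, the other terms from $I$ total at most $CD_i$ there, and their gradients total at most $C\sqrt\beta D_i$. Other components contribute $O(n^{-10})$. On the boundary, the $i$-th term has an inward gradient of size at least $\beta^{-1/2}/2$. So $i$ is trapped if $\beta D_i\le c$, for a small constant $c$.

Now $e^{-\|u_i-u_j\|^2/2}=e^{-\beta}w_iw_je^{\langle u_i,u_j\rangle}$. By (E3), the fourth powers of these numbers, over all $i\ne j$ in $I$, sum to at most $Ce^{-4\beta}n^2$. Hölder's inequality gives
$$\sum_{i\in S\cap I}D_i\le Ce^{-\beta}n^2f_t^{3/2}.$$
Hence at most $C\beta e^{-\beta}n^2f_t^{3/2}$ points of $S\cap I$ are untrapped. A surviving cluster has at least two points, and at most one of them is trapped. By (b), at least half of the survivors in $I$ are untrapped. ∎

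Define
$$B_S(x)=\frac1N\sum_{j\in S}\exp\Big(\langle x,v_j\rangle+\frac{\beta-\|v_j\|^2}2\Big).$$
The flow (1) is $\dot x=\nabla\log B_S(x)-x$. For $j\in I$, the summand equals $w_je^{\langle x,u_j\rangle}$.

**Lemma 7 (Large subsets).** *Fix $\lambda>0$. There are constants $L$ and $C$ such that, with $\rho=L/h$, the following hold whenever $|S\cap I|\ge\lambda n$.*

*(a) For $i\in I$, the function $B=B_{S\setminus\{i\}}$ satisfies $|\log B|\le C$ and $\|\nabla\log B\|\le\rho$ on the tube*
$$\{au_i+y:\ 0\le a\le1,\ \|y\|\le2\rho\}.$$

*(b) The ball $\|x\|\le2\rho$ contains exactly one critical point of $\hat p_S$. It is a mode, it attracts the whole ball, and all $q_j<1/2$ there. We call it the central mode.*

*(c) If $i\in I\setminus S$, the path from $u_i$ ends at the central mode.*

*Proof.* On the tube, $|\langle y,u_j\rangle|\le2\rho\sqrt{2\beta}=4Ls=O(1)$.

For $j\notin I$, write $v_j=\nu+u_j$, where $\|\nu\|\ge10\sqrt{\log n}$. The summand is
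$$w_je^{\langle x,u_j\rangle}\exp\big(-\|\nu\|^2/2+\langle\nu,x-u_j\rangle\big).$$
By (E1) and $h\to\infty$, the last inner product is $o(\|\nu\|^2)$. So other components contribute $O(n^{-30})$ to $B$ and its first two derivatives. This is negligible below.

At $x=au_i$, (E3) and the Cauchy–Schwarz inequality give $c\le B\le C$. Let $\pi_j$, for $j\in S\cap I\setminus\{i\}$, be the summands normalized to sum to one. By (E3), $\|\pi\|_4\le Cn^{-3/4}$ and $\|\pi\|_2\le Cn^{-1/2}$. Then (E2) gives $\|\nabla\log B(au_i)\|\le C/h$, with $C$ independent of $L$. Choose $L=2C$, so that this bound is $\rho/2$.

Elsewhere on the tube, each summand changes by a bounded factor. So $|\log B|\le C'$ and $\|\pi\|_4\le C'n^{-3/4}$, where $C'$ may depend on $L$. The Hessian of $\log B$ is a covariance matrix. For a unit vector $e$, Hölder's inequality and (E2) give
$$\sum_j\pi_j\langle e,u_j\rangle^2\le\|\pi\|_4\max_j\|u_j\|^{1/2}\Big(\sum_j\langle e,u_j\rangle^2\Big)^{3/4}=O(d^{1/4}h^{-2})=o(1).$$
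Thus $\|\nabla^2\log B\|\le1/4$ on the tube, and $\|\nabla\log B\|\le\rho/2+2\rho/4=\rho$. This proves (a).

The same argument applies with $a=0$ and no index omitted. It shows that $\nabla\log B_S$ is a contraction from the ball of radius $2\rho$ into the ball of radius $\rho$, and that all $q_j=o(1)$ there. This gives (b).

In (c), the path is $e^{-t}u_i+y(t)$, where $\dot y=\nabla\log B-y$ and $y(0)=0$. By (a), $\|y\|\le\rho$ at all times. So the path enters the ball in (b). ∎

We next define the map that describes one round. On the range $|g|\le C\sqrt{\log n}$ of (E1), put
$$\Lambda(g)=\tau(\beta+2sg)-sg-\log N-s^2.$$
Extend $\Lambda$ continuously with slope $s$ outside this range. By (3), $\Lambda'=s(1+o(1))$ uniformly. Define
$$\Psi(z)=\Lambda^{-1}(\log W(z)),\qquad z_1=\Psi(\infty).$$
Then $\Psi$ is nondecreasing, and
$$\Psi(z)=z_1+\frac{1+o(1)}s\log\frac{W(z)}{W(\infty)}. \tag{11}$$

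**Lemma 8 (One round).** *Fix $\lambda>0$ and let $\beta<2\log n$. There is a constant $C$ such that, with $\eta=C/\log d$, the following hold whenever $|S\cap I|\ge\lambda n$ and $i\in S\cap I$.*

*(a) Either $i$ is a trapped singleton, or it flows to the central mode.*

*(b) If $S\cap I\subset J(z)$ and $g_i>\Psi(z)+\eta$, then $i$ is trapped.*

*(c) If $S\supset J(z)$, $|J(z)|\ge\lambda n$ and $g_i<\Psi(z)-\eta$, then $i$ flows to the central mode.*

*Proof.* Put $B=B_{S\setminus\{i\}}$ and $b=\|u_i\|^2$. Write the path as $x=au_i+y$. By (6),
$$\dot y=(1-q_i)\nabla\log B(x)-y,\qquad\tfrac d{dt}(1-a)=(1-q_i)-(1-a).$$
Lemma 7(a) gives $\|y\|\le(1-a)\rho$ at all times. We also have $q_i/(1-q_i)=w_ie^{\langle x,u_i\rangle}/(NB(x))$ and $\rho\sqrt b+\rho^2=O(s)$. Therefore
$$\operatorname{logit}q_i-\operatorname{logit}a=G(a)-\log B(au_i)+O(s(1-a)), \tag{12}$$
where
$$G(a)=ab-\operatorname{logit}a-sg_i-\log N.$$

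(a) The right side of (12) is $G(a)+O(1)$. If $i$ is not trapped, then $G(0.9)\le C$. Since $sg_i=O(\sqrt{\log n})$, this gives $b\le1.2\log n$. Then $G\le-0.2\log n$ at both ends of $[n^{-3/4},1/2]$, and hence throughout this interval by convexity.

The limit therefore has $a<n^{-3/4}$, so $\|au_i\|\le\rho$. It lies in the ball of Lemma 7(b) and is the central mode. By Lemma 6(b), it follows that the trapped points are singletons.

(b) By (E3), $W(z)\ge c$. By (E4),
$$\log B(au_i)\le\log W(z)+s^2+Csd^{-1/4}.$$
At $a=a^*(b)$ we have $1-a=O(1/\beta)=O(1/\log d)$. So there (12) is at least
$$\Lambda(g_i)-\log W(z)-Cs/\log d.$$
This is positive if the constant in $\eta$ is large enough, and the barrier argument applies.

(c) Now (E4) gives
$$\log B(au_i)\ge\log W(z)+s^2-Cs(1-a)-Csd^{-1/4}.$$
For $1/2\le a<1$, (3) gives
$$ab-\operatorname{logit}a+Cs(1-a)\le\tau(b-Cs)+Cs\le\tau(b)+O(s/\beta).$$
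So for all such $a$, (12) is at most $\Lambda(g_i)-\log W(z)+Cs/\log d<0$. Since (12) vanishes at the limit, $i$ is not trapped. Apply (a). ∎

### Proof of Theorem 2

Part 1 is Lemma 6(a). Parts 2 and 3, apart from (4), follow from Lemmas 6(b), 7 and 8 with $S=[n]$ and $z=\infty$. Continuity of $z_1$ is clear from its definition.

The variables $g_j$ are independent and asymptotically standard normal, and they have bounded exponential moments. By the law of large numbers,
$$R(z)-\bar\Phi(z)\to0,\qquad W(z)-e^{s^2/2}\Phi(z+s)\to0 \tag{13}$$
in probability, uniformly in $z$ and in bounded real $s$.

As a function of $s$, $W(\infty)$ is convex and equals one at zero. Its derivative therefore also converges locally uniformly, which gives $\log W(\infty)=s^2/2+o_P(s)$. Substituting this into $(1+o(1))sz_1=\log W(\infty)-\Lambda(0)$ gives (4). ∎

### Proof of Theorem 3

**Step 1: Reductions.** We use the subsequence criterion for convergence in probability. We may assume that $\sigma_n\to\sigma\in[0,\infty)$. We may also assume that, almost surely, the event of Lemma 5 eventually holds and the limits (13) and (15) hold.

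Fix such a realization. It suffices to treat an arbitrary sequence of bandwidths, thresholds and components, passing to further subsequences as needed. The case $\epsilon=1$ is trivial. So assume $\epsilon<1$, which implies $\beta<2\log n$ and $\sigma_n/2\le s\le2\sigma_n$.

Since $z_*$ is bounded below on $(0,A]$, we can choose
$$c_1=\tfrac12c_0\inf_{0<u\le A}\Phi(z_*(u))>0.$$
Lemma 8 gives three facts, with $\eta=O(1/\log d)$.

- **First round.** $R(z_1+\eta)\le\epsilon\le R(z_1-2\eta)$.
- **Descent.** While at least $\lambda n$ points of $I$ remain, $S_t\cap I\subset J(z)$ implies $S_{t+1}\cap I\subset J(\Psi(z)+\eta)$.
- **Stopping.** If $|J(z)|\ge c_1n$ and $\Psi(z)>z+\eta$, then by induction $J(z)$ is never deleted. The final survivors in $I$ form one cluster.

By (3) and (4),
$$(1+o(1))sz_1=\log(\beta ne^{-\beta})+O(1). \tag{14}$$
In Steps 2 and 3, the first-round bound shows that $sz_1$ is bounded below in the survival case and bounded above in the avalanche case.

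In the avalanche case, $\beta ne^{-\beta}$ is therefore bounded. By Lemma 6(c), there is $\lambda>0$ such that, once fewer than $\lambda n$ points remain, the component is empty after
$$\frac{\log\log n}{\log(3/2)}+O(1)$$
further rounds. So it suffices to get below $\lambda n$ within $\log_2\log n+O(1)$ rounds. If $sz_1\to-\infty$, then $z_1\to-\infty$, and one round suffices by (13).

In the survival case, we verify the stopping condition at a point $z$ for which $sz$ and $\log W(z)$ are bounded. If $sz_1\to+\infty$, that condition is immediate from (11).

So when estimating $\Psi$ we may assume that $sz_1$ is bounded. Then (14) gives $\beta\sim\log n$ and $s\sim\sigma_n$.

**Step 2: The case $\sigma>0$.** By (11) and (13), locally uniformly in $z$,
$$\Psi(z)-z=z_1-F_\sigma(z)+o(1).$$

In the survival case, the first-round bound gives $z_1\ge z_c+c$ for some $c>0$. Take $z=z_*+c/2$. Then
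$$\Psi(z)\ge\Psi(z_*)\ge z_*+c-o(1)>z+\eta.$$
The loop stops, and the total loss is at most $R(z)<\epsilon_*(\sigma_n)$.

In the avalanche case, $z_1\le z_c-c$. On any bounded interval, descent lowers the threshold by at least $c/2$ per round. By (13), fewer than $\lambda n$ points remain after boundedly many rounds.

**Step 3: The case $\sigma=0$.** Let $\zeta>0$ solve $\varphi(\zeta)=\sigma_n$, and put $\kappa=\sigma_n/\zeta$. By (5), $\epsilon_*\sim\kappa$ and $\epsilon_c\sim\kappa/e$. Also $\zeta^2\le\log d$, so $\zeta\eta\to0$ and $N\kappa\to\infty$.

Cramér's moderate deviation theorem gives $\mathbb P(g_j>z)\sim\bar\Phi(z)$ uniformly for $0\le z=o(d^{1/6})$. The process $R(z)/\mathbb P(g_j>z)$ is a martingale in $z$, with mean one and variance at most $1/(N\,\mathbb P(g_j>z))$. By Doob's inequality, for every fixed $K$,
$$\sup_{0\le z\le\zeta+K/\zeta}\Big|\frac{R(z)}{\bar\Phi(z)}-1\Big|\to0 \tag{15}$$
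in probability.

Use the coordinate $y=\zeta(\zeta-z)$, which increases as points are deleted, and put $y_1=\zeta(\zeta-z_1)$. For bounded $y$, $\bar\Phi(z)\sim\kappa e^y$. In particular, (15) gives $R(\zeta+1)=o(\kappa)$.

We have $w_j\le1$ when $g_j\ge0$, and $w_j=1-o(1)$ when $0\le g_j\le\zeta+1$. Since $W(\infty)\to1$, it follows that
$$1-W(z)/W(\infty)\sim\bar\Phi(z)$$
on the range of (15). By (11), the map $\Psi$ in the new coordinate satisfies
$$\widetilde\Psi(y)=y_1+e^y+o(1)\qquad\text{for bounded }y. \tag{16}$$
For $0\le y\le\zeta^2$,
$$\bar\Phi(z)\ge\frac{\zeta-z}2\,\varphi\Big(\frac{z+\zeta}2\Big)\ge\frac\kappa2\,ye^{y/4}.$$
Hence
$$\widetilde\Psi(y)\ge y_1+\tfrac14ye^{y/4}\qquad\text{for }0\le y\le\zeta^2. \tag{17}$$

In the survival case, the first-round bound gives $y_1\le-1-c$ for some $c>0$. At $y=-c/2$, (16) gives $\widetilde\Psi(y)\le-c+o(1)<y-\zeta\eta$. The loop stops, and the total loss is at most $(1+o(1))\kappa e^{-c/2}<\epsilon_*(\sigma_n)$.

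In the avalanche case, $y_1\ge-1+c$, so we may start the descent at $y=-1$. Since $e^y\ge1+y$, (16) raises $y$ by at least $c/2$ per round until $y\ge10$. After that, (17) at least doubles $y$ in each round. Within $\log_2\log n+O(1)$ rounds, either fewer than $\lambda n$ points remain or $y\ge\zeta^2$.

In the latter case $S_t\cap I\subset J(0)$. By (11),
$$\Psi(0)\le\zeta+1-c'/\sigma_n\to-\infty.$$
So one more round leaves $o(n)$ points. Step 1 completes the proof, since $1/\log2+1/\log(3/2)<5$. ∎

### Proof of Theorem 4

The bandwidths in part 1 satisfy (10). By Theorem 2, any point that is not a singleton is already assigned to the central mode of its component.

Now let $i\in I$ lie in a cluster with fewer than $n_0$ points. Apply Lemma 7 with $\lambda=c_0/2$. By part (c), the ascent of $\hat p_{[n]\setminus\{i\}}$ from $X_i$ ends in the ball $\|x\|\le2\rho$. By part (b), the ascent of $\hat p_{[n]}$ from there ends at the central mode of the full estimator. The $k$ central modes are distinct, so the components are recovered exactly.

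Under the hypotheses of part 2, (E1) gives $\|X_i-X_j\|^2=2d\,(1+o(1/\log n))$ uniformly in $i\ne j$. Apply part 2 of Theorem 1. ∎
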